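# Bounding What a Server Can Learn from Virtual Paths in Zeroth-Order Federated Fine-Tuning with a Fixed Client Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In seed-based zeroth-order (ZO) federated fine-tuning, a client uploads one scalar per local step. From these the server can replay the client's whole trajectory, called its *virtual path*. Meerkat-vp (Ran et al., 2025) inspects such paths to counter Non-IID drift. This work bounds what any server can gain from them.

We consider at least two $L$-smooth clients with gradient heterogeneity $\sigma_h$. Their average loss satisfies the Polyak–Łojasiewicz inequality on $u$ trainable coordinates, with condition number $\kappa=L/\mu\ge2$. In each round the clients take $T$ full-batch steps from a common model. They use exact derivatives along shared, fresh Gaussian directions and a fixed learning rate $\eta\le 1/(L(u+2))$. For $T\le u$, and $u\gtrsim\kappa^2$ up to logarithmic factors, we prove that the best server needs

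$$
\Theta\!\left(\frac{\kappa u}{T}\log\frac{\Delta}{\varepsilon}+\kappa u\log\frac{1+\delta/\varepsilon}{1+\delta/\Delta}\right),
\qquad \delta=\frac{\eta^2L^2(u+2)\sigma_h^2}{\mu},
$$

rounds in the worst case to reduce the error from $\Delta$ to $\varepsilon\ll\Delta$. In effect, a path is worth only $\min\{T,1+e/\delta\}$ scalars at error level $e$. Below $\delta$, local steps save at most a constant factor in rounds, however the paths are processed. A server that truncates all paths to a common, shrinking prefix attains the bound.

## 1 Introduction

Federated Learning (FL) [2] trains a model on data that stays with the clients. Clients usually take several local steps between synchronizations in order to save rounds. When their data are Non-IID, these steps pull them in different directions, and averaging the resulting models leaves an error floor.

ZO fine-tuning [3] gives the server a new resource against this drift. Each local update is a scalar times a direction generated from a seed, so a short upload determines every local iterate [4, 5]. Ran et al. [1] combine this mechanism with a static sparse mask in Meerkat and call the replayed trajectory a virtual path. Their Meerkat-vp scores each path against a pre-training gradient (the GradIP score) and stops skewed clients early. Their bounds for both methods retain an error floor, which grows with the number $T$ of local steps.

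Early stopping is only one use of a virtual path. A server could also reweight individual steps, extrapolate the drift away, or fit a model to every scalar it has received. Since it knows exactly where each scalar was measured, one might expect it to undo the drift and keep the full value of all $T$ steps.

We show that it cannot, and we quantify the loss. A Non-IID client has a large gradient even where the global gradient is small, so its ZO steps carry it out of any small ball. We construct losses for which further progress requires $\Omega(u)$ scalars measured inside such a ball. Scalars measured after the client has left do not help to locate the next ball.

Our contributions are listed below. They concern smooth Polyak–Łojasiewicz (PL) problems and the full-batch, fixed-learning-rate clients of Section 2.1.

- **A Lower Bound for Every Server.** When $u\gtrsim\kappa^2$ up to logarithms, we bound from below the rounds needed by any randomized server with unlimited memory and computation. The bound contains a drift term that does not decrease with $T$, even for $T\gg u$.
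- **A Matching Server.** Truncating every path to a common prefix matches this lower bound up to universal constants when $T\le u$, and also for longer paths when the initial error is at most $u\delta$.
- **Three Regimes of Local Steps.** Where the bounds match, local steps give a linear speed-up above error $T\delta$. Between $\delta$ and $T\delta$ the round count grows like $1/\varepsilon$. Below $\delta$ there is no speed-up beyond a constant.

## 2 Limits of Virtual Paths in Zeroth-Order Federated Fine-Tuning

This section defines the class of servers, states the two bounds, and explains the three claims behind them. All proofs are in Appendix B.

### 2.1 Virtual Path Servers

**Sparse ZO Clients.** A static mask selects $u$ parameters and freezes the rest. We therefore treat the client losses $f_1,\dots,f_K$ as functions on $\mathbb R^u$, with the pre-trained model at the origin. The global loss is $f=\frac1K\sum_kf_k$. A round has three parts.

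1. The server broadcasts a model $w$.
2. Fresh independent directions $z^0,\dots,z^{T-1}\sim\mathcal N(0,I_u)$ are drawn and shared by the server and all clients.
3. Client $k$ sets $w_k^0=w$, runs
$$
g_k^t=\langle\nabla f_k(w_k^t),z^t\rangle,\qquad w_k^{t+1}=w_k^t-\eta\,g_k^tz^t, \tag{1}
$$
and uploads $g_k^0,\dots,g_k^{T-1}$.

This is the Meerkat client with full batches, in the limit of vanishing perturbation size that is also used in the analysis of [1]. Throughout, $0<\eta\le1/(L(u+2))$.

**Arbitrary Servers.** A *virtual path server* chooses each broadcast, and its final output $\hat w$, as any randomized function of the problem parameters and all earlier directions and uploads. Stopping a client early amounts to ignoring part of its upload. The class thus contains Meerkat and Meerkat-vp, with any fixed pre-training gradient and a calibration phase of at most $T$ steps.

### 2.2 Theoretical Convergence Analysis

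We work under Assumptions B.1–B.3: the clients are $L$-smooth, $f$ is $\mu$-PL with $f(0)-f^*\le\Delta$, and $\|\nabla f_k-\nabla f\|^2\le c_h\|\nabla f\|^2+\sigma_h^2$ with $c_h\le1$. Let $R^*(\varepsilon)$ be the least number of rounds in which some virtual path server guarantees $\mathbb E f(\hat w)-f^*\le\varepsilon$ on all such instances. Put $\kappa=L/\mu$ and

$$
\delta=\frac{\eta^2L^2(u+2)\sigma_h^2}{\mu},\qquad h(e)=\frac1T+\frac{\delta}{\delta+e},
$$

$$
\Lambda=\kappa u\int_\varepsilon^\Delta h(e)\,\frac{de}{e}
=\frac{\kappa u}{T}\log\frac\Delta\varepsilon+\kappa u\log\frac{1+\delta/\varepsilon}{1+\delta/\Delta}.
$$

The letters $c,C$ denote positive universal constants.

**Theorem 2.1 (Lower bound for every server).** *Let $K\ge2$, $\kappa\ge2$, $\varepsilon\le c\Delta$ and*
$$
u\ge C\kappa^2\log(\Delta/\varepsilon)\log(uT). \tag{2}
$$
*Then $R^*(\varepsilon)\ge c\Lambda-C\kappa$. In the hard instances $c_h=0$, and each $f_k-f$ is a linear function known to the server. For $\kappa=2$ the hard instances are strongly convex.*

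**Theorem 2.2 (Convergence rate of path truncation).** *Under Assumptions B.1–B.3, for all $u,K,T$ and $\varepsilon<\Delta$, Algorithm 1 reaches expected error $\varepsilon$ within $C\big(1+\Lambda+\kappa\log(\Delta/\varepsilon)\big)$ rounds.*

If $T\le u$ or $\Delta\le u\delta$, then $u\,h(e)\ge\frac12$ on $[\varepsilon,\Delta]$, so $\Lambda\ge\frac\kappa2\log(\Delta/\varepsilon)$. The additive terms in both theorems are then absorbed once $\varepsilon/\Delta$ is small.

**Corollary 2.3 (Minimax round complexity).** *Assume the hypotheses of Theorem 2.1, with $\varepsilon/\Delta$ below a sufficiently small universal constant. If $T\le u$ or $\Delta\le u\delta$, then $R^*(\varepsilon)=\Theta(\Lambda)$.*

**Insights of the Bound.** Up to a constant, $1/h(e)=\min\{T,1+e/\delta\}$. Halving the error costs about $\kappa u$ useful scalars, and a round at error level $e$ supplies about $1/h(e)$ of them. The case $T\le u$ is the practical one: the main experiments of [1] have $T\le100$ and $u$ of order $10^6$.

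**Comparison with Meerkat.** Theorem 2.1 of [1] has an $O(1/R)$ transient and a floor $O(T/(2+u))+O(1)$. There the first floor term is proportional to the minibatch variance, and the second contains the heterogeneity. Theorem 2.2 shows that with full batches a suitable server has no floor at all. A level of order $T/u$ still appears. At $\eta=1/(L(u+2))$, the linear speed-up ends for every server at error $T\delta=\frac{T}{u+2}\cdot\frac{\sigma_h^2}{\mu}$.

### 2.3 Claim 1: A Drifting Client Measures Few Scalars in Any Small Ball

Where $\|\nabla f_k\|\approx\sigma_h$, a step of (1) has length about $\eta\sqrt u\,\sigma_h$. Nearby steps are almost orthogonal, so the client leaves a ball of radius $\rho$ after about $1+\rho^2/(\eta^2u\sigma_h^2)$ steps.

Orthogonality prevents a return only for $O(u)$ steps. If the ball is small, however, the client's loss has by then dropped below its minimum over the ball, and it keeps decreasing. Lemma B.5 combines the two arguments, which is why Theorem 2.1 allows $T\gg u$.

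### 2.4 Claim 2: A PL Loss Can Keep Its Information in Small Balls

We build a loss with a sequence of $\Theta(\kappa\log(\Delta/\varepsilon))$ balls. The ball at error level $e$ has radius $O(\sqrt{\mu e}/L)$ and hides a random unit vector, its *key*. Finding the next ball requires a constant correlation with that key, and hence $\Omega(u)$ scalars measured inside the current ball.

The difficulty is to obtain a global PL inequality while queries at every distance remain uninformative about later balls. Proposition B.6 does this using the projection onto a single convex set. With these radii, Claim 1 gives $O(1+e/\delta)$ useful scalars per round.

### 2.5 Claim 3: Truncating Every Path Attains the Bound

The lower bound suggests using only the beginning of each path. With shared seeds, averaging the clients' first scalars gives an exact directional derivative of $f$. The averages remain accurate for about $e/\delta$ further steps.

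> **Algorithm 1: Path truncation**
>
> Set $w=0$, $e=\Delta$ and $\beta=1/(4L(u+2))$. While $e>\varepsilon$:
>
> 1. Broadcast $w$ and collect the scalars $g_k^t$.
> 2. Set $\tau=\tau(e)=\min\Big\{T,\ 1+\big\lfloor\min\{\tfrac{u+2}{512},\tfrac{e}{64\delta}\}\big\rfloor\Big\}$, with $e/0=\infty$.
> 3. Update $w\leftarrow w-\beta\sum_{t<\tau}\big(\frac1K\sum_kg_k^t\big)z^t$ and $e\leftarrow(1-\beta\tau\mu/2)\,e$.
>
> Output $w$.

## 3 Consequences

We report no experiments. Instead we use the theorems to answer three questions raised by [1], under the hypotheses of Corollary 2.3.

- **RQ1:** Can local steps replace synchronization?
- **RQ2:** How much can client selection gain?
- **RQ3:** What removes the drift term?

### 3.1 Answer to RQ1: Fully Only Above Error $T\delta$

Evaluating $\Lambda$ gives three regimes.

| Error range | Minimax rounds |
|---|---|
| $T\delta\le\varepsilon$ | $\Theta\big(\frac{\kappa u}{T}\log\frac\Delta\varepsilon\big)$ |
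| $\delta\le\varepsilon$ and $\Delta\le T\delta$ | $\Theta(\kappa u\delta/\varepsilon)$ |
| $\Delta\le\delta$ | $\Theta\big(\kappa u\log\frac\Delta\varepsilon\big)$ |

At $\eta=1/(L(u+2))$ the middle rate is $\Theta(\kappa\sigma_h^2/(\mu\varepsilon))$. It is polynomial in $1/\varepsilon$ although there is no minibatch noise. The last rate equals that of $T=1$. The case for frequent synchronization made in [1] therefore holds for every virtual path server.

### 3.2 Answer to RQ2: At Most a Constant Factor over Truncation in the Worst Case

Algorithm 1 treats all clients alike and uses no pre-training gradient. The lower bound holds even when the server knows every client's skew $f_k-f$ exactly. So no detector of skewed clients, including GradIP, improves the order of the worst-case round count. This leaves room for gains on particular tasks, such as those measured in [1].

### 3.3 Answer to RQ3: A Change on the Client

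If $\eta$ is reduced until $\delta\le\varepsilon/T$, Algorithm 1 recovers the full speed-up for $T\le u$. Alternatively, if clients upload their gradients at the broadcast model, gradient descent takes $O(\kappa\log(\Delta/\varepsilon))$ rounds.

The second comparison shows that upload size is not the obstacle. For $\Delta\le\delta$, virtual paths need $\Omega(u)$ times as many rounds as gradient uploads, even when a path contains far more than $u$ numbers.

## 4 Related Work

This work draws on federated ZO optimization, lower bounds for local updates, and ZO query complexity. The lower bounds for local updates that we know either fix the aggregation rule or leave the clients' queries free. Ours fixes the client and leaves the server free. Appendix A gives the comparison and credits the ideas used in the construction.

## 5 Conclusion

For full-batch Meerkat clients with a fixed learning rate, we determined the minimax number of rounds over all servers on smooth PL problems, for sufficiently large $u$ and $T\le u$. Drift limits how much of a virtual path is informative, and truncation extracts that part up to a constant.

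Three gaps remain. For $T>u$ and $\Delta>u\delta$, the bounds differ by an additive $O(\kappa\log(\Delta/\varepsilon))$. We do not claim that the dimension condition (2) is necessary. Finally, the upper bound does not cover minibatch noise, and the model does not cover client-specific seeds or broadcasts.

# Appendix

Section A reviews earlier work. Section B proves the upper bound, then the two ingredients of the lower bound, and finally the lower bound itself.

## A Review of Related Works

**Federated Zeroth-Order Optimization.** FedZO [6], FedMeZO [7], FedKSeed [4] and DeComFL [5] give convergence guarantees for specific aggregation rules. Meerkat [1] is the closest work, and it supplies our client model and the idea of exploiting the replayed path. Experiments in [8] indicate that ZO noise aggravates client drift. Theorem 2.1 shows that in the worst case this cost survives every aggregation rule.

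**Lower Bounds for Local Updates.** The drift of FedAvg is bounded from below in [9, 10], and the bias of a class of fixed local update rules on quadratics is determined in [11]. These results fix how the server combines updates. The lower bounds of [12, 13] let clients choose their queries, so they do not depend on a client learning rate. Our upper bound follows the usual drift analysis, as in [9].

**Query Lower Bounds.** The hard losses use several earlier ideas.

- Chains with hidden directions are from Carmon et al. [14].
- Yue, Fang and Lin [15] use a geometrically shrinking chain to prove an $\Omega(\kappa\log(1/\varepsilon))$ first-order bound under the PL inequality.
- Xia and Yuan [16] pair a chain with a second family of hidden vectors, one per stage, to obtain a dimension factor for stationarity with exact function values. Our keys play the same role.
- Peng, Tang and Jia [17] obtain that factor for deterministic methods with directional derivatives.
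- Dorn et al. [18] use nested hidden regions to prove a bound of order $u\log(1/\varepsilon)$ at a fixed condition number. Our construction for bounded $\kappa$ is of this type.

These results count all queries, so dividing them by the $O(T)$ queries in a round gives bounds that vanish as $T$ grows. Our drift term requires counting only the queries inside small balls, with the correct radii and the full factor $\kappa\log(\Delta/\varepsilon)$, and then bounding how often a client can make them.

## B Theoretical and Algorithm Analysis

### B.1 Notations and Definitions

Norms are Euclidean, $B(p,\rho)$ is a closed ball, and $\bar u=u+2$. Besides Hoeffding's inequality, we use three standard facts.

- **(F1)** [19] With probability at least $1-2\exp(-t^2/2)$, all singular values of a $u\times W$ standard Gaussian matrix, $W\le u$, lie within $\sqrt W+t$ of $\sqrt u$.
- **(F2)** [20, 21] Let $b$ be uniform on the unit sphere of $\mathbb R^d$. For fixed $x$ and $0<\gamma<1$, we have $\Pr(\langle b,x\rangle>\gamma\|x\|)\le\exp(-d\gamma^2/2)$. A 1-Lipschitz function of $b$ exceeds its mean by $t$ with probability at most $2\exp(-cdt^2)$.
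- **(F3)** [22] Let $\Pi$ be the projection onto a closed convex set $\mathcal C$. A point $v\in\mathcal C$ equals $\Pi(y)$ exactly when $\langle y-v,v'-v\rangle\le0$ for all $v'\in\mathcal C$. The gradient of $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is $I-\Pi$, and $2\Pi-I$ is 1-Lipschitz.

### B.2 Assumptions

**Assumption B.1 (Smoothness).** Each $f_k:\mathbb R^u\to\mathbb R$ has an $L$-Lipschitz gradient.

**Assumption B.2 (PL inequality).** With $f^*=\inf f$ and $0<\mu\le L$, we have $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere, and $f(0)-f^*\le\Delta$.

**Assumption B.3 (Heterogeneity).** For some $c_h\in[0,1]$ and all $k$, we have $\|\nabla f_k-\nabla f\|^2\le c_h\|\nabla f\|^2+\sigma_h^2$ everywhere.

These are the corresponding assumptions of [1], imposed on the trainable coordinates. If our hard losses are extended to be constant in the frozen coordinates, they satisfy the assumptions of [1] on the full model, with gradient coverage $1$ and zero minibatch variance.

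### B.3 Path Truncation Convergence Analysis

**Lemma B.4 (One round).** *Let $\tau\le\min\{T,1+\bar u/512\}$ and $0<\beta\le1/(4L\bar u)$. Put $w^+=w-\beta\sum_{t<\tau}(\frac1K\sum_kg_k^t)z^t$. Then*
$$
\mathbb Ef(w^+)-f^*\le\big(1-\tfrac78\beta\tau\mu\big)(f(w)-f^*)+16\beta\tau\mu(\tau-1)\delta .
$$

*Proof.* For fixed $v$ and Gaussian $z$, we have $\mathbb E\,zz^\top v=v$ and $\mathbb E\|zz^\top v-v\|^2=(u+1)\|v\|^2$. Suppose each $v_t$ depends only on $z^0,\dots,z^{t-1}$. Splitting the sum below into $\sum v_t$ and a martingale gives, for $s\le\bar u$,
$$
\mathbb E\Big\|\sum_{t<s}z^t(z^t)^\top v_t\Big\|^2\le2(s+u+1)\sum_{t<s}\mathbb E\|v_t\|^2\le4\bar u\sum_{t<s}\mathbb E\|v_t\|^2. \tag{3}
$$

**Client drift.** Let $G=\nabla f(w)$ and $D_k=\max_{t<\tau}\mathbb E\|w_k^t-w\|^2$. By (3) and smoothness,
$$
D_k\le8\eta^2\bar u(\tau-1)\big(\|\nabla f_k(w)\|^2+L^2D_k\big).
$$
We have $\eta^2L^2\bar u(\tau-1)\le1/512$ and $\|\nabla f_k(w)\|^2\le4\|G\|^2+2\sigma_h^2$. Hence
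$$
L^2D_k\le16\eta^2L^2\bar u(\tau-1)\|\nabla f_k(w)\|^2\le\tfrac18\|G\|^2+32(\tau-1)\mu\delta .
$$
The last expression therefore also bounds $\mathbb E\|v_t-G\|^2$, where $v_t=\frac1K\sum_k\nabla f_k(w_k^t)$ and $t<\tau$.

**Global descent.** Because the directions are shared, $w^+-w=-\beta\sum_{t<\tau}z^t(z^t)^\top v_t$. Smoothness, (3) and $2L\beta\bar u\le\frac12$ give
$$
\mathbb Ef(w^+)\le f(w)-\beta\sum_{t<\tau}\mathbb E\Big[\langle G,v_t\rangle-\tfrac12\|v_t\|^2\Big]
=f(w)-\frac\beta2\sum_{t<\tau}\big(\|G\|^2-\mathbb E\|v_t-G\|^2\big).
$$
Insert the drift bound and the PL inequality. ∎

*Proof of Theorem 2.2.* Let $e_r$ be the value of $e$ after $r$ rounds. Since $16(\tau(e)-1)\delta\le e/4$, Lemma B.4 shows by induction that the expected error after $r$ rounds is at most $e_r$.

The function $\tau(e)$ is nondecreasing, so
$$
\int_{e_{r+1}}^{e_r}\frac{de}{e\,\tau(e)}\ge\frac{\log(e_r/e_{r+1})}{\tau(e_r)}\ge\frac{\beta\mu}2=\frac1{8\kappa\bar u}.
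$$
Every interval $[e_{r+1},e_r]$ but the last lies in $[\varepsilon,\Delta]$. The number of rounds is thus at most $1+8\kappa\bar u\int_\varepsilon^\Delta\frac{de}{e\tau(e)}$. The theorem follows from
$$
\frac1{\tau(e)}\le\frac1T+\frac{512}{\bar u}+\min\Big\{1,\frac{64\delta}e\Big\}\le65\,h(e)+\frac{512}{\bar u}.\qquad∎
$$

### B.4 Visits of a Virtual Path to a Ball

Step $t$ of a round is a *visit* to a ball $B$ if the iterate $w^t$ at which the scalar is measured lies in $B$.

**Lemma B.5 (Few visits per round).** *Let a client with $L$-smooth loss $\varphi$ run (1) for $R$ rounds under any server, with $u\ge400$ and $\sigma_h>0$. Let $B$ be a fixed ball of radius $\rho\le10^{-6}\eta u\sigma_h$ on which $0.4\sigma_h\le\|\nabla\varphi\|\le2\sigma_h$. Let $m\ge1$ be an integer and*
$$
\nu=1+\frac{180\rho^2}{\eta^2u\sigma_h^2}.
$$
*Except with probability $CR\,(T\exp(-cu)+\exp(-cm))$, every interval of rounds that contains $m$ visits to $B$ has at least $m/(2\nu)$ rounds.*

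*Proof.* Write $g^t=\|\nabla\varphi(w^t)\|\,y^t$, where $y^t$ is the component of $z^t$ along the gradient, or along a fixed unit vector if the gradient vanishes. Given the past, $y^t$ is standard normal. Call a step *loud* if $|y^t|\ge\frac12$, which has conditional probability above $0.6$.

**A good event.** Let $W=\lfloor u/400\rfloor\ge u/800$. Outside the stated probability, the following hold.

- (a) Any at most $W$ consecutive directions of a round form a matrix with singular values in $[0.9\sqrt u,1.1\sqrt u]$.
- (b) Any $W$ consecutive steps of a round include at least $W/2$ loud steps.
- (c) For each round, the first $m$ visits from the start of that round onward, if there are that many, include at least $m/2$ loud steps.

Part (a) is (F1) with $t=\sqrt u/20$ and a union bound. Parts (b) and (c) follow from Hoeffding's inequality and a union bound. For (c), whether a step is a visit is decided before its direction is used. The values $y^t$ at successive visits are therefore independent standard normals, after padding with independent copies if necessary.

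By (c), it suffices to show that each round has at most $\nu$ loud visits. Let $t_1\le t_2$ be the first and last visits of a round, and put $S=\sum_{t_1\le t<t_2}(g^t)^2$.

**The client does not return late.** By (a), $L\eta\|z^t\|^2/2\le0.605$, so smoothness gives $\varphi(w^{t+1})\le\varphi(w^t)-\eta(g^t)^2/3$. The loss varies by at most $4\sigma_h\rho$ on $B$. Hence
$$
S\le12\sigma_h\rho/\eta\le1.2\cdot10^{-5}\,u\sigma_h^2. \tag{4}
$$
Suppose $t_2-t_1\ge W$. For $t_1\le t<t_1+W$, (a) and (4) give
$$
\|w^t-w^{t_1}\|^2\le1.21\,\eta^2uS\le(0.004\,\sigma_h/L)^2 .
$$
So $\|\nabla\varphi(w^t)\|\ge\sigma_h/3$ at these steps. By (b), $S\ge\frac W2\cdot\frac{\sigma_h^2}{36}\ge u\sigma_h^2/57600$, which contradicts (4).

**The client leaves quickly.** Since $t_2-t_1<W$, (a) gives
$$
0.81\,\eta^2uS\le\|w^{t_2}-w^{t_1}\|^2\le4\rho^2 .
$$
Each loud visit before $t_2$ contributes at least $\sigma_h^2/36$ to $S$. Including $t_2$, there are at most $\nu$ loud visits. ∎

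### B.5 Losses That Keep Their Information in Small Balls

A *query* is any pair $(x,z)$, and its answer is $\langle\nabla f(x),z\rangle$. Given balls $B_0,\dots,B_{J-1}$ and an integer $m$, we attach a *counter* to a sequence of queries. It starts at $0$. It moves from $j$ to $j+1$ once $2m$ queries with $x\in B_j$ have been made while it equals $j$.

**Proposition B.6 (Hard losses).** *Let $\kappa\ge2$ and $J,Q\ge1$, and suppose $u\ge C\kappa(J+\kappa)\log(2Q(J+\kappa))$. There are an integer $m\ge cu$, a number $\theta\in[c/\kappa,C/\kappa]$ depending only on $\kappa$, and a random $L$-smooth $f$ satisfying Assumption B.2, with random balls $B_0,\dots,B_{J-1}$, such that the following hold for $e_j=\Delta\exp(-\theta j)$.*

1. *The radius $\rho_j$ of $B_j$ is deterministic, $L^2\rho_j^2\le C\mu e_j$, and $\|\nabla f\|\le2L\rho_j$ on $B_j$.*
2. *For any randomized algorithm making at most $Q$ queries, with probability at least $7/8$, either the counter reaches $J$ or the output has error at least $c_1e_{J-1}$. Here $c_1\in(0,1)$ is universal.*

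*For $\kappa=2$, the function $f$ is $\mu$-strongly convex.*

We give one construction for large $\kappa$ and one for bounded $\kappa$, and then prove part 2 for both.

#### Step 1: Local perturbations

Fix a smooth radial cutoff $\chi$ that equals $1$ for $\|\xi\|\le\frac12$ and $0$ for $\|\xi\|\ge1$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Let $\Phi(t)=\frac\pi2+\arctan t$. For unit vectors $a,b$ and $0<\lambda\le1$, define
$$
P_a(\xi)=\lambda\chi(\xi)\langle a,\xi\rangle,\qquad
P_{a,b}(\xi)=P_a(\xi)+\lambda^2\chi(\xi)\,\psi\!\Big(\frac{\langle a,\xi\rangle}\lambda\Big)\Phi\!\Big(\frac{\langle b,\xi\rangle}\lambda\Big).
$$
By the product rule there is a constant $M\ge1$, independent of $\lambda$ and $u$, with two properties. Both functions have values and gradient norms at most $M\lambda$ in magnitude. Their Hessians satisfy $\|\nabla^2P_a\|\le M\lambda$ and $\|\nabla^2P_{a,b}\|\le M$. Fix
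$$
\lambda=\frac1{100M},\qquad\gamma_0=\frac{\lambda}{10(1+121M^2)},\qquad m=\Big\lfloor\frac{\lambda^2u}{1000}\Big\rfloor .
$$

#### Step 2: A chain defined by a projection

Let $n\ge2$ be an integer, to be chosen of order $\kappa$. Put $N=J+n$ and $\gamma=\gamma_0/\sqrt n$. Split $\mathbb R^u=X\oplus Y_1\oplus\dots\oplus Y_N$ orthogonally, with $\dim Y_i=\lfloor u/(2N)\rfloor$, and write $x_i$ for the $Y_i$-component of $x$.

Draw independent uniform unit vectors $b_i\in Y_i$ and keys $a_0,\dots,a_{N-1}\in X$. We work in normalized units until the end of Step 4. Set
$$
\ell_i^2=(1-1/n)^{i-1},\qquad p_j=\sum_{i\le j}\ell_ib_i,\qquad s_j^2=\sum_{j<i\le N}\ell_i^2 .
$$
For $j<N$ let $\rho_j=\ell_{j+1}/4$ and $B_j=B(p_j,\rho_j)$. Then $16\rho_j^2\le s_j^2\le16n\rho_j^2$. Also $\|p_l-p_j\|\ge4\rho_j$ for $l\ne j$, so the balls are disjoint.

Define
$$
\mathcal C=\Big\{\sum_i\ell_i\big(\alpha_ib_i+(1-\alpha_i)\omega_i\big):\ 1\ge\alpha_1\ge\dots\ge\alpha_N\ge0,\ \ \omega_i\in Y_i,\ \|\omega_i\|\le\gamma\Big\}.
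$$
This set is compact. It is convex because the constraints are convex in the variables $\alpha_i$ and $(1-\alpha_i)\omega_i$. Let
$$
F(x)=\min_{v\in\mathcal C}\Big[\tfrac12\|x-v\|^2+\tfrac14(s_0^2-\|v\|^2)\Big]
=\tfrac14\operatorname{dist}(2x,\mathcal C)^2-\tfrac12\|x\|^2+\tfrac14s_0^2 . \tag{5}
$$
By (F3), the minimum is attained at $v=\Pi(2x)$, the gradient is $\nabla F(x)=x-\Pi(2x)$, and $F$ is 1-smooth.

Every $v\in\mathcal C$ has $\|v_i\|\le\ell_i$. This gives $F\ge0$. It also gives $\langle p_j,v-p_j\rangle\le0$, so $\Pi(2p_j)=p_j$. Thus $\nabla F(p_j)=0$, and for $0\le j\le N$,
$$
|F(x)-s_j^2/4|\le\tfrac12\|x-p_j\|^2. \tag{6}
$$

**Lemma B.7 (Small gradients occur only near the vertices).** *For every $x$ there is $j\in\{0,\dots,N\}$ such that*
$$
\|x-p_j\|\le5\|\nabla F(x)\|+3\gamma s_j ,
$$
*and, if $j<N$, also $\langle\nabla F(x),b_{j+1}\rangle\le\gamma(\|\nabla F(x)\|+\ell_{j+1})$.*

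*Proof.* Let $v=\Pi(2x)$ and $G=\nabla F(x)=x-v$. By (F3),
$$
\langle v,v'-v\rangle\le-2\langle G,v'-v\rangle\qquad\text{for all }v'\in\mathcal C. \tag{7}
$$
Write $v_i=\ell_i(\omega_i+\alpha_id_i)$ with $d_i=b_i-\omega_i$. Let $j$ be the number of indices with $\alpha_i>\frac12$.

Form $v'$ by replacing each $\alpha_i$ with $\min\{2\alpha_i,1\}$. The ordering is preserved, so $v'\in\mathcal C$. Put
$$
D_i=\|v_i'-v_i\|=\ell_i\min\{\alpha_i,1-\alpha_i\}\|d_i\|,\qquad D=\|v'-v\|.
$$
Then $\langle v_i,v_i'-v_i\rangle\ge D_i\ell_i(\alpha_i\|d_i\|-\gamma)$. For $i\le j$ this is at least $D_i^2/2$, because $\gamma\le(1-\gamma)/4\le\alpha_i\|d_i\|/2$. For $i>j$ it equals $D_i^2-\gamma\ell_iD_i$.

Summing and using (7) gives $D^2/2-\gamma s_jD\le2\|G\|D$, so $D\le4\|G\|+2\gamma s_j$. Block $i$ of $v-p_j$ has norm $D_i$ for $i\le j$, and at most $D_i+\gamma\ell_i$ for $i>j$. Hence $\|x-p_j\|\le\|G\|+D+\gamma s_j$, which proves the first bound.

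If $j<N$, a small increase of $\alpha_{j+1}$ alone stays feasible. Then (7) gives
$$
2\langle G,d_{j+1}\rangle\le-\langle v_{j+1},d_{j+1}\rangle\le2\gamma\ell_{j+1}.
$$
The second bound follows from $b_{j+1}=d_{j+1}+\omega_{j+1}$. ∎

#### Step 3: The PL inequality

Define
$$
\tilde f(x)=F(x)-\sum_{j<N}\rho_j^2\,P_{a_j,b_{j+1}}\!\Big(\frac{x-p_j}{\rho_j}\Big).
$$
The perturbations have disjoint supports, so $\tilde f$ is $(1+M)$-smooth. By (6) and Step 1, on $B_l$ we have
$$
s_l^2/8\le\tilde f\le5n\rho_l^2,\qquad\|\nabla\tilde f\|\le2\rho_l. \tag{8}
$$
In particular $\min\tilde f=\tilde f(p_N)=0$.

Fix $x$ and take $j$ from Lemma B.7. For $j<N$ we have $3\gamma s_j\le12\gamma_0\rho_j\le\rho_j/2$, while $s_N=0$. Together with (6), this shows that if $j=N$ or $x\notin B_j$, then
$$
\|\nabla F(x)\|\ge\|x-p_j\|/10,\qquad F(x)\le5n\|x-p_j\|^2. \tag{9}
$$

**Outside the balls.** Here $\tilde f$ and $F$ agree, so (9) gives $\tilde f\le500n\|\nabla\tilde f\|^2$.

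**Inside a ball $B_l$.** We show that $\|\nabla\tilde f(x)\|\ge5\gamma_0\rho_l$. Since $5\gamma_0\le\lambda/4$, we may assume $\|\nabla\tilde f(x)\|\le\lambda\rho_l/4$. Then $\|\nabla F(x)\|\le2M\lambda\rho_l=\rho_l/50$.

If $j\ne l$, then $\|x-p_j\|\ge3\rho_l$ and (9) gives a contradiction. So $j=l$. By Lemma B.7, $\xi=(x-p_j)/\rho_j$ satisfies
$$
\|\xi\|\le10M\lambda+12\gamma_0\le11M\lambda<\tfrac12 ,
$$
and $\chi=1$ near $\xi$.

The key $a_j$ is orthogonal to $\mathcal C$ and to $b_{j+1}$, and $\psi'\Phi\ge0$. Therefore
$$
-\lambda/4\le\langle\nabla\tilde f(x),a_j\rangle/\rho_j\le\langle a_j,\xi\rangle-\lambda .
$$
This forces $\psi(\langle a_j,\xi\rangle/\lambda)=1$. The second bound of Lemma B.7 now gives
$$
\langle\nabla\tilde f(x),b_{j+1}\rangle/\rho_j\le5\gamma_0-\lambda\Phi'\big(\langle b_{j+1},\xi\rangle/\lambda\big)\le5\gamma_0-\frac{\lambda}{1+121M^2}=-5\gamma_0 .
$$

With (8), the two cases give $\|\nabla\tilde f\|^2\ge2\tilde f/(C_0n)$ everywhere, for a universal $C_0\ge1$.

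#### Step 4: What a query can see

For $j<J$, call $x$ *$j$-blind* if

- (i) $\langle x,b_i\rangle\le\gamma\|x_i\|$ for every $i>j$, and
- (ii) $x\notin B_j$ or $\langle a_j,x-p_j\rangle\le\lambda\rho_j/4$.

Condition (i) is scale invariant, so we need no bound on the norm of a query.

Let $\mathcal C_j\subset\mathcal C$ be the subset with $\alpha_i=0$ for $i>j$. It is the product of a set in the first $j$ blocks with balls of radius $\gamma\ell_i$ in the later blocks. It does not depend on $b_{j+1},\dots,b_N$.

Define a surrogate $\tilde f^{(j)}$ from $\tilde f$ by three changes: replace $\mathcal C$ with $\mathcal C_j$ in (5), drop the perturbations with index above $j$, and replace $P_{a_j,b_{j+1}}$ with $P_{a_j}$. We claim that at a $j$-blind point
$$
\nabla\tilde f(x)=\nabla\tilde f^{(j)}(x),\qquad\tilde f(x)\ge s_j^2/8. \tag{10}
$$

Let $v$ be the projection of $2x$ onto $\mathcal C_j$, and let $v'\in\mathcal C$. The first $j$ blocks of $v'$ are feasible for $\mathcal C_j$, so together they contribute at most $0$ to $\langle2x-v,v'-v\rangle$. The space $X$ contributes $0$.

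For $i>j$, either $2x_i-v_i=0$, or it is a positive multiple of $x_i$ and $v_i=\gamma\ell_ix_i/\|x_i\|$. In the latter case (i) gives $\langle x_i,v_i'\rangle\le\gamma\ell_i\|x_i\|=\langle x_i,v_i\rangle$. By (F3), $v=\Pi(2x)$. It then follows from (5) that $F(x)\ge(1-\gamma^2)s_j^2/4$.

A point of $B_l$ with $l>j$ has $\|x_{j+1}-\ell_{j+1}b_{j+1}\|\le\ell_{j+1}/4$, which violates (i). By (ii), the $\psi$-term of perturbation $j$ has zero gradient at $x$. This proves the gradient identity in (10). The value bound follows from the bound on $F$ outside the balls, and from (8) on $B_l$ with $l\le j$.

**Rescaling.** Let $\kappa_0=2(1+M)C_0$. For $\kappa\ge\kappa_0$, take $n=\lfloor2\kappa/\kappa_0\rfloor$ and
$$
f(x)=\frac\Delta n\,\tilde f(x/A),\qquad A^2=\frac{(1+M)\Delta}{nL}.
$$
Rescale the balls, surrogates and blind points accordingly. Then $f$ is $L$-smooth, its PL constant is at least $L/((1+M)C_0n)\ge\mu$, and $f(0)\le\Delta$ by (8).

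With $\theta=-\log(1-1/n)$ we have $e_j=\Delta\ell_{j+1}^2$. The rescaled radii satisfy $L^2\rho_j^2=(1+M)Le_j/(16n)\le C\mu e_j$, and the gradient bound in part 1 follows from (8). For $j<J$ we have $s_j^2\ge n\ell_{j+1}^2/2$. So every $j$-blind point has error at least $e_j/16$.

#### Step 5: The case $2\le\kappa<\kappa_0$

Take $X=\mathbb R^u$, $N=J+1$ and independent uniform unit keys $a_j$. In normalized units, set $p_0=0$, $\rho_0=1$, $p_{j+1}=p_j+\lambda\rho_ja_j$, $\rho_{j+1}=\lambda\rho_j/4$ and $B_j=B(p_j,\rho_j)$. Define
$$
\tilde f(x)=\tfrac12\|x\|^2-\sum_{j<N}\rho_j^2P_{a_j}\!\Big(\frac{x-p_j}{\rho_j}\Big).
$$
We have $B_{j+1}\subset B(p_j,\rho_j/2)$, where perturbation $j$ is affine. The Hessians of the perturbations are thus supported on disjoint shells, and $\|\nabla^2\tilde f-I\|\le0.01$.

On $B_j$, the quadratic and the first $j$ perturbations together have gradient $x-p_j$. So $p_N$ is the minimizer, and $\tilde f(0)-\min\tilde f\le1$. For $j<N$ we also get $\nabla\tilde f(p_j)=-\lambda\rho_ja_j$, and hence $\|\nabla\tilde f\|\le2\rho_j$ on $B_j$.

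Here $j$-blind means condition (ii) alone, and $\tilde f^{(j)}$ keeps perturbations $0,\dots,j$. A $j$-blind point lies outside $B_{j+1}$, so $\nabla\tilde f=\nabla\tilde f^{(j)}$ there. For $j<J$ it is at distance at least $\rho_{j+1}/2$ from $p_N$, so its error is at least $c\rho_j^2$.

Take $f(x)=\Delta\tilde f(x/A)$ with $A^2=1.01\Delta/L$, and $\theta=2\log(4/\lambda)$. This $f$ is $L$-smooth and $(L/2)$-strongly convex. Since $\kappa<\kappa_0$, part 1 and the bounds on $\theta$ hold.

In both constructions, $j$-blind points have error at least $c_1e_j$ for a universal $c_1$.

#### Step 6: Proof of part 2

Consider a simulated run in which a query made at counter value $j$ is answered from the surrogate $f^{(j)}$. Stop if the counter reaches $J$. Otherwise treat the output as one more, unanswered, query point. We show that with probability at least $7/8$, every point produced at counter value $j$ is $j$-blind.

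**Condition (i).** This concerns only the first construction. The simulation does not use $b_i$ before the counter reaches $i$. By (F2) and a union bound, (i) fails with probability at most
$$
(Q+1)N\exp\Big(-\frac{\gamma_0^2}{2n}\Big\lfloor\frac u{2N}\Big\rfloor\Big).
$$

**Condition (ii).** The simulation does not use $a_j$ before the counter reaches $j$. While the counter equals $j$, it uses $a_j$ only through $\langle a_j,x-p_j\rangle$ and $\langle a_j,z\rangle$, for at most $2m$ queries with $x\in B_j$. Counting $\hat w-p_j$ if the output is produced at this stage, this gives at most $4m+1$ vectors. Each is determined by the earlier inner products and by randomness independent of $a_j$.

Orthonormalize their $X$-components in order, and pad to $4m+1$ vectors. Given the inner products so far, the remaining part of $a_j$ is uniform on a sphere in the orthogonal complement within $X$. The inner products therefore have the same law as $4m+1$ fixed coordinates of $a_j$.

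Their Euclidean norm has mean at most $\sqrt{2(4m+1)/u}\le\lambda/8$. By (F2), it is at most $\lambda/4$ except with probability $2\exp(-cu)$. In that case (ii) holds throughout stage $j$, because $\|x-p_j\|\le\rho_j$ on $B_j$.

The dimension condition makes the total failure probability, over both conditions and all stages, at most $1/8$. When nothing fails, induction over the queries shows that the simulated and true runs agree until the simulation stops. If the counter ends at $j<J$, the output is $j$-blind and has error at least $c_1e_j\ge c_1e_{J-1}$. This proves Proposition B.6. ∎

### B.6 Lower Bound Analysis

*Proof of Theorem 2.1.* Suppose a server guarantees expected error $\varepsilon$ in $R$ rounds. We may assume $R\le\Lambda$, and $\Lambda\le2\kappa u\log(\Delta/\varepsilon)\le u^2$ by (2).

Let $J$ be the least index with $c_1e_J\le2\varepsilon$, so that $1\le J\le C\kappa\log(\Delta/\varepsilon)$. By (2), Proposition B.6 applies with $Q=2Tu^2$.

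**The clients.** Draw $f$ from Proposition B.6, fix a unit vector $v_0$, and let
$$
f_k(x)=f(x)+\zeta_k\langle v_0,x\rangle .
$$
Take $\zeta_k=\sigma_h$ for $\lfloor K/2\rfloor$ clients and $\zeta_k=-\sigma_h\lfloor K/2\rfloor/\lceil K/2\rceil$ for the others. The average loss is $f$, and $\sigma_h/2\le|\zeta_k|\le\sigma_h$. Assumptions B.1–B.3 hold with $c_h=0$.

Clients of the same type have the same path. A round can therefore be simulated with $2T$ queries to $f$, one type after the other. We attach the counter to this sequence of queries.

**Small balls.** Call stage $j$ *small* if $e_j\le c_2u\delta$. If $\sigma_h=0$, no stage is small. Otherwise, part 1 of Proposition B.6 gives
$$
\frac{\rho_j^2}{\eta^2u\sigma_h^2}\le\frac{Ce_j}\delta .
$$
Choose the universal constant $c_2$ so that every small stage has $\rho_j\le10^{-6}\eta u\sigma_h$ and $\nu_j\le1+Ce_j/\delta\le m/4$, where $\nu_j$ is the value of $\nu$ in Lemma B.5 for $B_j$.

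On the ball of a small stage, $\|\nabla f\|\le2L\rho_j\le2\cdot10^{-6}\sigma_h$. Conditionally on $f$ and its balls, Lemma B.5 thus applies to both client types. By (2), its conclusion holds for both types and all small stages except with probability $Cu^3T\exp(-cu)\le1/8$.

By Markov's inequality, the output has error at most $2\varepsilon<c_1e_{J-1}$ with probability at least $1/2$. Together with part 2 of Proposition B.6, this gives an outcome in which the counter reaches $J$ and all these conclusions of Lemma B.5 hold. Fix such an outcome.

**Accumulating over stages.** At least $2mJ$ queries were made, so $R\ge mJ/T$.

Let $r_j$ be the round in which the counter reaches $j$, with $r_0=1$. During rounds $r_j,\dots,r_{j+1}$, one of the two types visits $B_j$ at least $m$ times. For a small stage, Lemma B.5 gives $r_{j+1}-r_j+1\ge m/(2\nu_j)\ge2$, and therefore
$$
r_{j+1}-r_j\ge\frac m{4\nu_j}\ge\frac{cu\delta}{\delta+e_j}.
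$$
These differences sum to at most $R$.

Over the stages that are not small, the terms $u\delta/(\delta+e_j)$ are dominated by a geometric series with sum at most $c_2^{-1}/(1-\exp(-\theta))\le C\kappa$. Combining the three estimates,
$$
u\sum_{j<J}h(e_j)\le C(R+\kappa). \tag{11}
$$

**From the sum to the integral.** The function $h$ is nonincreasing and satisfies $h(e)\le t\,h(te)$ for $t\ge1$. Hence
$$
\int_{e_{j+1}}^{e_j}h(e)\frac{de}e\le\theta\exp(\theta)\,h(e_j)\le\frac C\kappa h(e_j).
$$
Put $t=2/c_1$. Then $e_J\le t\varepsilon$, and $t^2\varepsilon\le\Delta$ by the hypothesis on $\varepsilon$. The integral of $h(e)/e$ over $[\varepsilon,t\varepsilon]$ is at most $t$ times its integral over $[t\varepsilon,t^2\varepsilon]$. By (11),
$$
\Lambda\le(1+t)\,\kappa u\int_{e_J}^\Delta h(e)\frac{de}e\le Cu\sum_{j<J}h(e_j)\le C(R+\kappa).\qquad∎
$$

### Remarks

- **Plain averaging.** With $\beta=\eta$ and $\tau=T$, the update in Lemma B.4 is Meerkat itself. For full batches, $\eta\le1/(4L(u+2))$ and $T\le1+(u+2)/512$, its expected error after $R$ rounds is at most $(1-\frac78\eta T\mu)^R\Delta+19(T-1)\delta$. In this setting the heterogeneity floor vanishes at $T=1$.
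- **Learning-rate schedules.** Suppose the server may also choose a common learning rate in $[\eta,1/(L(u+2))]$ before each round. The bound on loud visits in Lemma B.5 is proved round by round and only improves with a larger rate. Theorem 2.1 therefore holds unchanged, and only rates below $\eta$ can evade it.
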